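\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=red]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prp}[dfn]{Proposition}
\newtheorem{alg}[dfn]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dual}[1]{\langle #1 \rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cone}{\operatorname{cone}}

\title{Constant Positive Linear Dependence in Banach Spaces:\\
Stability, Multipliers and the Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

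\maketitle

{\small\textbf{Abstract.}
We extend the constant positive linear dependence condition (CPLD) to smooth
constraints $g(x)\in C$ with a closed convex set $C$ in arbitrary Banach spaces.
The extension is the classical condition for finitely many inequalities, and it
is strictly weaker than the Zowe-Kurcyusz condition. Our main result is a form
of Robinson's stability theorem without surjectivity: CPLD holds if and only if
the constraint system is Lipschitz stable under all small perturbations of the
right-hand side which leave it locally solvable. For pointwise inequalities, we
deduce that the multipliers computed by the safeguarded augmented Lagrangian
method stay bounded and that its limit points are KKT points. The underlying
multiplier estimate again characterizes CPLD for weakly continuous constraints
on reflexive spaces. In contrast to finite dimensions, an error bound is not
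enough for these conclusions.
\par\addvspace{\baselineskip}}

{\small\textbf{Keywords.}
Constraint qualification, CPLD, Banach space, Hoffman bound, asymptotic KKT
conditions, augmented Lagrangian method.
\par\addvspace{\baselineskip}}

\section{Introduction}

Given real Banach spaces $X$ and $Y$, a closed convex set $C\subset Y$ and
smooth mappings $f:X\to\R$, $g:X\to Y$, we study the problem
\begin{equation}\label{Eq:P}\tag{$P$}
   \min\ f(x)\quad\text{subject to}\quad g(x)\in C.
\end{equation}
The motivating case is a pointwise inequality $g(x)\le0$ in a function space.

The theory of \eqref{Eq:P} largely rests on the regularity condition of Robinson
\cite{Robinson} and Zowe and Kurcyusz \cite{ZK}. It yields stability of the
feasible set, existence of multipliers, and convergence of algorithms. It also
forces every small perturbation of the constraints to be solvable, and therefore
fails for two-sided bounds in $L^2$, for bounds that touch, and for the marginal
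constraints of optimal transport. For finitely many constraints, a standard
remedy is the CPLD condition of Qi and Wei \cite{QiWei,AMS}: active gradients
which are positively linearly dependent at $\bar x$ have to remain linearly
dependent near $\bar x$. Safeguarded augmented Lagrangian methods converge under
this condition \cite{ABMS}. When Kanzow, Steck and Wachsmuth \cite{KSW} carried
these methods over to Banach spaces, they returned to the Zowe-Kurcyusz
condition and pointed out the lack of an infinite-dimensional counterpart of
CPLD \cite[Section~5]{KSW}.

Several conditions have been proposed since. B\"orgens, Kanzow, Mehlitz and
G.~Wachsmuth \cite{BKMW} introduced AKKT regularity, a semicontinuity property
tailored to the passage from asymptotic to exact KKT conditions, and verified it
for certain equality and box constraints; see \cite{MMO} for a continuous-time
variant. There are also constant rank conditions for countable systems which use
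Schauder bases \cite{BLR}, conditions based on finite codimensionality
\cite{LLZZ}, and versions of CPLD for semidefinite programs \cite{AHMR}. To our
knowledge, CPLD itself has not been extended to general Banach spaces.

This paper gives such an extension and shows that it is exactly the condition
behind three different properties.
\begin{itemize}
\item \emph{Dependence.} For inequalities in $C(\Omega)$, it says that almost
   active gradients which are almost positively dependent at $\bar x$ are
   linearly dependent at all nearby points (Theorem~\ref{Thm:Dependence}).
   For finite $\Omega$, this is the condition of Qi and Wei.
\item \emph{Stability.} In arbitrary Banach spaces, it holds if and only if the
   nonlinear system satisfies a Hoffman bound with one constant for all small
   consistent right-hand sides (Theorem~\ref{Thm:Main}). This contains the
   metric estimates in the theorems of Lyusternik-Graves and Robinson, and a
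   metric rank theorem without complemented subspaces.
\item \emph{Algorithms.} It implies an a priori bound in $Y^*$ for the
   multipliers which the method from \cite{KSW} computes in $L^2$, although the
   set of Lagrange multipliers may be unbounded. If $X$ is reflexive and $g$ is
   weakly continuous, the converse holds too (Theorem~\ref{Thm:Estimate}).
\end{itemize}

The closest earlier results are finite-dimensional. Error bounds and parametric
stability under constant rank or CPLD-type conditions were obtained in
\cite{MS,AHSS,MM}. Their relation to bounded multipliers appears in \cite{MS}
and in the bounded multiplier property of Gfrerer and Mordukhovich \cite{GM}.
That property is a requirement on the normals of the feasible sets, so it
presupposes that multipliers exist. Our definition involves only $g'$ and $C$.
Boundedness of augmented Lagrangian multipliers for finitely many constraints is
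known under quasinormality \cite{AFSS} and, for Lipschitz derivatives, under an
error bound \cite{AHPS}. Example~\ref{Ex:ErrorBound} shows that the latter result
is false in the setting of \cite{KSW}.

Section~\ref{Sec:Prelims} collects assumptions and tools. We define CPLD in
Section~\ref{Sec:CPLD} and prove the stability theorem in
Section~\ref{Sec:Stability}. Section~\ref{Sec:KKT} treats exact and asymptotic
KKT conditions, and Section~\ref{Sec:ALM} the augmented Lagrangian method.
Examples follow in Section~\ref{Sec:Applic} and closing remarks in
Section~\ref{Sec:Final}.

\textbf{Notation:} $B_r(x)$ is the closed ball of radius $r$ around $x$, and
$\dual{\cdot,\cdot}$ is a duality pairing. The tangent and normal cones of $C$
at $y\in C$ are
\[
   T(y):=\overline{\cone(C-y)},\qquad
   N(y):=\{\lambda\in Y^*\mid\dual{\lambda,y'-y}\le0\ \ \forall y'\in C\}.
\]
For $b\in Y$, we put $F(b):=\{x\in X\mid g(x)-b\in C\}$. Given a feasible point
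$\bar x$, the phrase ``for all nearby $(x,y)$'' means: for all
$x\in B_r(\bar x)$ and $y\in C\cap B_r(g(\bar x))$, with some $r>0$.

\section{Preliminaries and Assumptions}\label{Sec:Prelims}

The first of the following assumptions is in force throughout. The second
describes the pointwise inequalities of \cite{KSW} and is used only where stated.

\begin{asm}\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=1.5cm]
\item $f$ and $g$ are of class $C^1$ in the Fr\'echet sense.\label{A:C1}
\item $Y$ is continuously and densely embedded in $Z:=L^2(\Omega)$ for a measure
   space $\Omega$, the map $y\mapsto|y|$ is continuous from $Y$ to $Y$, and
   $C=-K$, where $K$ is the cone of nonnegative functions in $Y$.\label{A:Order}
\end{enumerate}
\end{asm}

\noindent
Examples for \ref{A:Order} are $\R^m$, the spaces $L^2$, $L^\infty$, $H_0^1$ and
$C(\bar\Omega)$ over a bounded domain, and finite products of these. Under
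\ref{A:Order}, we write $y_\pm:=\max\{\pm y,0\}$ and denote the dual cone of $K$
by $K^+$. Then $F(b)=\{x\mid g(x)\le b\}$ and
$N(y)=\{\lambda\in K^+\mid\dual{\lambda,y}=0\}$, and $Z$ embeds injectively in
$Y^*$.

Since the sets $(C-y)/t$ increase to $\cone(C-y)$ as $t\downarrow0$, we have
\begin{equation}\label{Eq:Tangent}
   t^{-1}\dist(y+tp,C)\downarrow\dist(p,T(y))\quad\text{as }t\downarrow0
   \qquad(y\in C,\ p\in Y).
\end{equation}
We also use the following classical results.
\begin{itemize}
\item \emph{Ekeland's principle} \cite{Ekeland}. Let $\Psi\ge0$ be continuous on
   a complete metric space, $p_0$ a point and $\theta>0$. Then there is a $p$
   with $\Psi(p)\le\Psi(p_0)$ which minimizes $\Psi+\theta\dist(\cdot,p)$.
\item \emph{The Br{\o}ndsted-Rockafellar theorem} \cite{BR}. If $y\in C$ and
   $\dual{\lambda,y'-y}\le\varepsilon$ for all $y'\in C$, then there are
   $\tilde y\in C$ and $\tilde\lambda\in N(\tilde y)$ with
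   $\|\tilde y-y\|\le\sqrt\varepsilon$ and
   $\|\tilde\lambda-\lambda\|\le\sqrt\varepsilon$.
\item \emph{The Robinson-Ursescu theorem} \cite[Section~2.3]{BS}. If a
   multifunction $\Gamma$ between Banach spaces has a closed convex graph,
   $0\in\Gamma(0)$, and $0$ is interior to its range, then $0$ is interior to
   $\Gamma(B_1(0))$.
\end{itemize}
Two elementary lemmas complete the preparations. The first is an instance of the
duality behind Hoffman's bound \cite{Hoffman}, cf.\ \cite{BT}.

\begin{lem}\label{Lem:Dual}
Let $A:X\to Y$ be linear and continuous, $y\in C$ and $\kappa>0$. Suppose that
for each $\lambda\in N(y)$ there is a $\mu\in N(y)$ with $A^*\mu=A^*\lambda$ and
$\|\mu\|\le\kappa\|A^*\lambda\|$. Then, for all $d\in X$ and $\eta>0$, there are
$d'\in X$ and $q\in\cone(C-y)$ with
\[
   \|d'-d\|\le\kappa\dist(Ad,T(y))\quad\text{and}\quad\|Ad'-q\|<\eta .
\]
\end{lem}

\begin{proof}
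Put $s:=\kappa\dist(Ad,T(y))$. If the claim fails, the convex set
$AB_s(d)-\cone(C-y)$ misses the open $\eta$-ball around $0$. Hence some
$\lambda\in Y^*$ is at least $\eta$ on this set. It follows that
$\lambda\in N(y)$ and $\dual{A^*\lambda,d}\ge\eta+s\|A^*\lambda\|$. On the other
hand,
$\dual{A^*\lambda,d}=\dual{\mu,Ad}\le\|\mu\|\dist(Ad,T(y))\le s\|A^*\lambda\|$.
\end{proof}

\begin{lem}\label{Lem:Iterate}
Let $\varphi:X\to[0,\infty)$ be continuous, $x_0\in X$ and
$R>\kappa\varphi(x_0)$. Suppose that for all $x\in B_R(x_0)$ and $\eta>0$ there
is a $z$ with
\begin{equation}\label{Eq:Approx}
   \varphi(z)\le\eta\quad\text{and}\quad\|z-x\|\le\kappa\varphi(x)+\eta .
\end{equation}
Then $\dist(x_0,\{\varphi=0\})\le\kappa\varphi(x_0)$.
\end{lem}

\begin{proof}
For small $\eta$, obtain $x_i$ from $x_{i-1}$ by \eqref{Eq:Approx} with tolerance
$2^{-i}\eta$. The step lengths sum to at most
$\kappa\varphi(x_0)+(\kappa+1)\eta<R$. So the sequence is well defined and
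converges to a zero of $\varphi$ within this distance of $x_0$. Now let
$\eta\downarrow0$.
\end{proof}

\section{The CPLD Condition}\label{Sec:CPLD}

In finite dimensions, CPLD is used together with Carath\'eodory's theorem to
exchange a large multiplier for a moderate one. We take the possibility of this
exchange as the definition.

\begin{dfn}\label{Dfn:CPLD}
A feasible point $\bar x$ satisfies \emph{CPLD} with constant $\kappa>0$ if, for
all nearby $(x,y)$ and every $\lambda\in N(y)$, there is a $\mu\in N(y)$ with
\begin{equation}\label{Eq:CPLD}
   g'(x)^*\mu=g'(x)^*\lambda\quad\text{and}\quad
   \|\mu\|_{Y^*}\le\kappa\,\|g'(x)^*\lambda\|_{X^*}.
\end{equation}
\end{dfn}

\noindent
Note that $x$ and $y$ vary independently, and that the condition carries over to
all feasible points close to $\bar x$. The name will be justified by
Theorem~\ref{Thm:Dependence} and Corollary~\ref{Cor:Finite}. We first show that
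CPLD survives the addition of constraints which are regular relative to the
given ones.

\begin{thm}\label{Thm:Sum}
Let $g=(g_1,g_2)$ and $C=C_1\times C_2$, and let $\bar x$ be feasible. Suppose
that the constraint $g_1(x)\in C_1$ satisfies CPLD at $\bar x$ and that
\begin{equation}\label{Eq:Relative}
   0\in\operatorname{int}\bigl(C_2-g_2(\bar x)-g_2'(\bar x)D\bigr),\qquad
   D:=\{d\mid g_1(\bar x)+g_1'(\bar x)d\in C_1\}.
\end{equation}
Then $g(x)\in C$ satisfies CPLD at $\bar x$. In particular, the Zowe-Kurcyusz
condition implies CPLD.
\end{thm}

\begin{proof}
By the Robinson-Ursescu theorem, there is an $s>0$ such that every $p$ with
$\|p\|\le s$ can be written as $(0,p)=y'-g(\bar x)-g'(\bar x)d$ with $y'\in C$
and $\|d\|\le1$. Let $\varepsilon\in(0,1)$. For all nearby $(x,y)$, we have
$\|g_i'(x)-g_i'(\bar x)\|+\|y_i-g_i(\bar x)\|\le\varepsilon$ for $i=1,2$. Let
$\lambda=(\lambda_1,\lambda_2)\in N(y)$ and $v:=g'(x)^*\lambda$. By CPLD for
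$g_1$, we may change $\lambda_1$, without changing $v$, so that
\[
   \|\lambda_1\|\le\kappa\|g_1'(x)^*\lambda_1\|
   \le\kappa\|v\|+\kappa(\|g_2'(\bar x)\|+1)\|\lambda_2\|.
\]
Since $\dual{\lambda,y'-y}\le0$, we also have
$\dual{\lambda_2,p}\le\dual{\lambda,y-g(\bar x)-g'(\bar x)d}$. Taking the
supremum over $p$ gives
\[
   s\|\lambda_2\|\le\|v\|+\varepsilon(\|\lambda_1\|+\|\lambda_2\|).
\]
For small $\varepsilon$, the two inequalities bound $\|\lambda\|$ by a fixed
multiple of $\|v\|$. If $g_1$ is absent, \eqref{Eq:Relative} is Robinson's form
of the Zowe-Kurcyusz condition.
\end{proof}

\section{Stability of the Feasible Set}\label{Sec:Stability}

Without the Zowe-Kurcyusz condition, $F(b)$ can be empty for arbitrarily small
$b$. The most one can ask for is stability under the remaining perturbations. We
call $b\in Y$ \emph{$\delta$-consistent} if $\|b\|\le\delta$ and
$F(b)\cap B_\delta(\bar x)\ne\emptyset$.

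\begin{thm}\label{Thm:Main}
Let $\bar x$ be feasible. If one of the following statements holds for some
$\kappa>0$, then all of them hold for every larger constant.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item CPLD holds at $\bar x$ with constant $\kappa$.
\item There is a $\delta>0$ such that, for all $x\in B_\delta(\bar x)$ and all
   $\delta$-consistent $b$,
   \begin{equation}\label{Eq:Stability}
      \dist(x,F(b))\le\kappa\dist(g(x)-b,C).
   \end{equation}
\item For all nearby $(x,y)$ and every $a\in Y$ for which the set
   $S:=\{d\mid g'(x)d-a\in T(y)\}$ is nonempty, we have
   $\dist(d,S)\le\kappa\dist(g'(x)d-a,T(y))$ for all $d\in X$.
\item For all nearby $(x,y)$, every $\lambda\in N(y)$ is a sum $\lambda=\mu+\nu$
   with
   \[
      \mu,\nu\in N(y),\qquad g'(x)^*\nu=0,\qquad
      \|\mu\|\le\kappa\|g'(x)^*\lambda\|.
   \]
\end{enumerate}
\end{thm}

\begin{proof}
(a) $\Rightarrow$ (b): Fix $\varepsilon\in(0,1/\kappa)$. Choose $r>0$ and $L\ge1$
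such that Definition~\ref{Dfn:CPLD} applies with radius $r$, and such that
$\|g'(x)-g'(x')\|\le\varepsilon$ and $\|g'(x)\|\le L$ on $B_r(\bar x)$. Put
\[
   \kappa_\varepsilon:=\frac{\kappa}{1-\kappa\varepsilon},\qquad
   \sigma:=\frac r{6L},\qquad
   \delta:=\frac{\sigma}{2+2L\kappa_\varepsilon}.
\]
Let $b$ be $\delta$-consistent, $x^\circ\in F(b)\cap B_\delta(\bar x)$, and
$\varphi:=\dist(g(\cdot)-b,C)$. We show that \eqref{Eq:Approx}, with constant
$\kappa_\varepsilon$, can be satisfied for every $x\in B_\sigma(\bar x)$.

For $j\in\N$, consider the function
\[
   \Psi(z,y):=\|z-x\|+j\,\|g(z)-b-y\|
\]
on $X\times C$, equipped with the sum metric. Apply Ekeland's principle with
$\theta=1/j$ and the initial point $(x^\circ,g(x^\circ)-b)$, at which
$\Psi\le2\sigma$. Let $(z,y)$ be the resulting point, and put
\[
   d:=x-z,\qquad e:=g(z)-b-y,\qquad A:=g'(z).
\]
Then $\|d\|\le2\sigma$ and $\varphi(z)\le\|e\|\le2\sigma/j$. Consequently
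$\|z-\bar x\|\le3\sigma\le r$ and
$\|y-g(\bar x)\|\le3L\sigma+\delta+2\sigma\le r$, so \eqref{Eq:CPLD} is available
at $(z,y)$.

The vector $y+Ad$ differs from $g(x)-b$ by at most $\|e\|+\varepsilon\|d\|$.
Hence
\[
   \dist(Ad,T(y))\le\dist(y+Ad,C)\le\varphi(x)+\|e\|+\varepsilon\|d\|=:\beta .
\]
For any $\eta'>0$, Lemma~\ref{Lem:Dual} gives $d'$ and $q\in\cone(C-y)$ with
$\|d'-d\|\le\kappa\beta$ and $\|Ad'-q\|<\eta'$. For small $t>0$, we have
$y+tq\in C$ and
\[
   \Psi(z+td',y+tq)\le(1-t)\|d\|+t\kappa\beta+j\|e\|+jt\eta'+o(t).
\]
By the choice of $(z,y)$, the left-hand side is at least
$\|d\|+j\|e\|-t(\|d'\|+\|q\|)/j$. We subtract, divide by $t$, and let first
$t\downarrow0$ and then $\eta'\downarrow0$. Since $\|d'\|\le\|d\|+\kappa\beta$
and $\|q\|\le L\|d'\|+\eta'$, this yields
\[
   \|d\|\le\kappa\beta+\frac{1+L}{j}\,(\|d\|+\kappa\beta).
\]
Both $\|d\|$ and $\beta$ are bounded independently of $j$. Inserting the
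definition of $\beta$, we obtain
\[
   \|z-x\|\le\kappa_\varepsilon\varphi(x)+O(1/j),\qquad\varphi(z)\le2\sigma/j .
\]
For large $j$, this is \eqref{Eq:Approx}.

Finally, let $x_0\in B_\delta(\bar x)$. Then
$\varphi(x_0)\le L\|x_0-x^\circ\|\le2L\delta$, so $R:=\sigma-\delta$ exceeds
$\kappa_\varepsilon\varphi(x_0)$, and $B_R(x_0)\subset B_\sigma(\bar x)$.
Lemma~\ref{Lem:Iterate} gives \eqref{Eq:Stability} with the constant
$\kappa_\varepsilon$, which tends to $\kappa$ as $\varepsilon\downarrow0$.
\medskip

\noindent
(b) $\Rightarrow$ (c): For nearby $(x,y)$, we have $\|x-\bar x\|<\delta$ and
$\|g(x)-y\|<\delta$. Put $A:=g'(x)$ and $\psi(d):=\dist(Ad-a,T(y))$, and let
$d^\circ\in S$. By \eqref{Eq:Tangent}, there are $y_t\in C$ with
$y_t=y+t(Ad^\circ-a)+o(t)$. Define
\[
   b_t:=g(x+td^\circ)-y_t=g(x)-y+ta+o(t).
\]
Since $x+td^\circ\in F(b_t)$, the perturbation $b_t$ is $\delta$-consistent for
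small $t$. Moreover,
\begin{equation}\label{Eq:Blowup}
   g(x+td)-b_t=y+t(Ad-a)+o(t)
\end{equation}
uniformly for $d$ in bounded sets. Fix $d$. By \eqref{Eq:Stability},
\eqref{Eq:Blowup} and \eqref{Eq:Tangent}, there are points $x+td_t\in F(b_t)$
with $\|d_t-d\|\le\kappa\psi(d)+o(1)$. Using \eqref{Eq:Blowup} for $d_t$, we get
$\psi(d_t)\le t^{-1}\dist(y+t(Ad_t-a),C)\to0$. Thus Lemma~\ref{Lem:Iterate}
applies to $\psi$, whose zero set is $S$.
\medskip

\noindent
(c) $\Rightarrow$ (d): Let $A:=g'(x)$, $\lambda\in N(y)$ and $p\in T(y)+AX$. We
apply (c) with $a=-p$ at the point $0$. For each $\eta>0$, this gives a $d$ with
$Ad+p\in T(y)$ and $\|d\|\le\kappa\dist(p,T(y))+\eta$. Since
$\dual{\lambda,p}\le-\dual{A^*\lambda,d}$, it follows that
\[
   \dual{\lambda,p}\le\kappa\|A^*\lambda\|\dist(p,T(y))
   \quad\text{for all }p\in T(y)+AX .
\]
The right-hand side is a continuous sublinear function on $Y$. By the sandwich
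form of the Hahn-Banach theorem, it majorizes some $\mu\in Y^*$ with
$\mu\ge\lambda$ on the convex cone $T(y)+AX$. The majorization gives
$\mu\in N(y)$ and $\|\mu\|\le\kappa\|A^*\lambda\|$. The functional
$\nu:=\lambda-\mu$ is nonpositive on $T(y)+AX$, which means that $\nu\in N(y)$
and $A^*\nu=0$.
\medskip

\noindent
(d) $\Rightarrow$ (a) is immediate.
\end{proof}

\noindent
Ekeland's principle has been a standard tool for regularity estimates since
\cite{Ioffe}. The usual argument moves the infeasible point $x$ by solving a
linearized system. That is not available here, because this system may have no
solution. The proof instead slides the known solution $x^\circ$ towards $x$, and
the linearized systems met along the way are homogeneous.

For $C=\{0\}$, statement (c) says that
$\dist(d,\ker g'(x))\le\kappa\|g'(x)d\|$ near $\bar x$. This is a uniform bound
on the reduced minimum modulus, a condition used for AKKT regularity in
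\cite{BKMW}. By Theorem~\ref{Thm:Main}, it is equivalent to
\[
   \dist\bigl(x,g^{-1}(g(x'))\bigr)\le\kappa'\,\|g(x)-g(x')\|
   \quad\text{for all $x,x'$ near $\bar x$.}
\]
Unlike the classical rank theorem in Banach spaces \cite{Blot}, this requires no
complement of the kernel or the range of $g'(\bar x)$.

We now recover the formulation in terms of linear dependence. Let $Y=C(\Omega)$,
and let $g_t(x):=g(x)(t)$. Given a nonnegative Radon measure $\lambda$, we call
the gradients \emph{$\lambda$-dependent at $x$} if there is a nonzero
$h\in L^\infty(\lambda)$ with
\[
   \int_\Omega h(t)\,g_t'(x)\,d\lambda(t):=g'(x)^*(h\lambda)=0 .
\]
If $\lambda$ has finite support, this is linear dependence of the gradients
indexed by the support.

\begin{thm}\label{Thm:Dependence}
Let $\Omega$ be a compact Hausdorff space, $Y=C(\Omega)$, and let $C$ be the cone
of nonpositive functions. A feasible point $\bar x$ satisfies CPLD if and only if
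there is an $r>0$ with the following property: whenever a probability measure
$\lambda$ on $\Omega_r:=\{t\mid g_t(\bar x)\ge-r\}$ satisfies
$\|g'(\bar x)^*\lambda\|\le r$, the gradients are $\lambda$-dependent at every
$x\in B_r(\bar x)$.
\end{thm}

\begin{proof}
The cone $N(y)$ consists of the nonnegative measures on $\{y=0\}$. Assume CPLD,
and let $r$ be small. The function $y:=\min\{g(\bar x)+r,0\}$ lies in
$C\cap B_r(g(\bar x))$ and vanishes on $\Omega_r$. For $\lambda$ and $x$ as in
the statement, Theorem~\ref{Thm:Main}\,(d) gives $\lambda=\mu+\nu$ with
\[
   \|\mu\|\le\kappa\bigl(r+\|g'(x)-g'(\bar x)\|\bigr)<1 .
\]
Hence $\nu\ne0$, $0\le\nu\le\lambda$ and $g'(x)^*\nu=0$. We can take
$h:=d\nu/d\lambda$.

Conversely, let $x\in B_r(\bar x)$ satisfy $\|g'(x)-g'(\bar x)\|\le r/2$, let
$y\in C\cap B_r(g(\bar x))$, and let $\lambda\in N(y)$. Note that
$\{y=0\}\subset\Omega_r$. Among the $\mu\in N(y)$ with
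$g'(x)^*\mu=g'(x)^*\lambda$, those of least mass form a nonempty weak-$^*$
compact convex set. Let $\mu$ be an extreme point of this set; we may assume
$\mu\ne0$. Suppose that $g'(x)^*(h\mu)=0$ with $\|h\|_{L^\infty(\mu)}\le1$. Both
measures $(1\pm h)\mu$ are then admissible, and their average is $\mu$. So both
have least mass, and extremality gives $h=0$. The gradients are therefore not
$\mu$-dependent at $x$. The hypothesis yields $\|g'(\bar x)^*\mu\|>r\|\mu\|$, and
\eqref{Eq:CPLD} follows with $\kappa=2/r$.
\end{proof}

\noindent
The extreme point argument is that of Douglas \cite{Douglas}. It takes the place
of Carath\'eodory's theorem.

\begin{cor}\label{Cor:Finite}
For finitely many inequalities, Definition~\ref{Dfn:CPLD} is equivalent to the
CPLD condition of Qi and Wei.
\end{cor}

\begin{proof}
Let $\Omega$ be finite. For small $r$, the set $\Omega_r$ is the active set. By
compactness, for small $r$, the support of any probability vector $\lambda$ with
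$\|g'(\bar x)^*\lambda\|\le r$ indexes a positively dependent family at $\bar x$.
Conversely, every positively dependent family contains the support of a
probability vector with $g'(\bar x)^*\lambda=0$. Now apply
Theorem~\ref{Thm:Dependence}.
\end{proof}

\section{Exact and Sequential KKT Conditions}\label{Sec:KKT}

A feasible point $x$ is a \emph{KKT point} of \eqref{Eq:P} if
$f'(x)+g'(x)^*\lambda=0$ for some $\lambda\in N(g(x))$. The next result shows
that CPLD is a constraint qualification, and that it is the weakest one which
bounds the multipliers uniformly under perturbations.

\begin{thm}\label{Thm:KKT}
A feasible point $\bar x$ satisfies CPLD if and only if there are $c,\delta>0$
with the following property. For every $C^1$ function $f$, every $b$ with
$\|b\|\le\delta$, and every local minimizer $x\in B_\delta(\bar x)$ of $f$ on
$F(b)$, there is a $\lambda\in N(g(x)-b)$ with
\[
   f'(x)+g'(x)^*\lambda=0\quad\text{and}\quad\|\lambda\|\le c\,\|f'(x)\| .
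\]
\end{thm}

\begin{proof}
Assume CPLD. Take $\kappa$ and half the radius from
Theorem~\ref{Thm:Main}\,(b), and put $c:=2\kappa$, $y:=g(x)-b$. We may assume
$f'(x)\ne0$. Then $f$ is Lipschitz near $x$ with a constant below $2\|f'(x)\|$,
so $x$ is a local minimizer of $f+2\|f'(x)\|\dist(\cdot,F(b))$. By
\eqref{Eq:Stability} and \eqref{Eq:Tangent},
\[
   -f'(x)d\le c\,\|f'(x)\|\dist(g'(x)d,T(y))\quad\text{for all }d\in X .
\]
Thus $g'(x)d\mapsto-f'(x)d$ is a well-defined linear functional on $g'(x)X$. Any
Hahn-Banach extension majorized by $c\|f'(x)\|\dist(\cdot,T(y))$ is a multiplier
as required.

Conversely, for nearby $(x,y)$ and $\lambda\in N(y)$, put $b:=g(x)-y$ and
$f:=-\dual{\lambda,g(\cdot)}$. Then $x$ minimizes $f$ on $F(b)$, and the
multiplier given by the hypothesis satisfies \eqref{Eq:CPLD}.
\end{proof}

\noindent
Now assume \ref{A:Order}. Following \cite[Definition~5.2]{KSW}, a feasible point
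$\bar x$ is an \emph{AKKT point} if there are $x^k\to\bar x$ and
$\lambda^k\in K^+$ with
\[
   f'(x^k)+g'(x^k)^*\lambda^k\to0\quad\text{and}\quad
   \dual{\lambda^k,g(x^k)_-}\to0 .
\]

\begin{thm}\label{Thm:AKKT}
Under \ref{A:Order}, every AKKT point which satisfies CPLD is a KKT point.
\end{thm}

\begin{proof}
The points $y^k:=-g(x^k)_-\in C$ converge to $g(\bar x)$ in $Y$, and
$\dual{\lambda^k,y-y^k}\le\dual{\lambda^k,g(x^k)_-}$ for all $y\in C$. By the
Br{\o}ndsted-Rockafellar theorem, there are $\tilde y^k\to g(\bar x)$ in $C$ and
$\tilde\lambda^k\in N(\tilde y^k)$ with $\|\tilde\lambda^k-\lambda^k\|\to0$.
CPLD replaces $\tilde\lambda^k$ by a bounded sequence $\mu^k\in N(\tilde y^k)$
with $g'(x^k)^*\mu^k\to-f'(\bar x)$. This sequence has a weak-$^*$ cluster point
$\mu$, which satisfies $\mu\in N(g(\bar x))$ and $g'(\bar x)^*\mu=-f'(\bar x)$.
\end{proof}

\noindent
In \cite[Theorem~5.5]{KSW}, this conclusion requires the Zowe-Kurcyusz condition
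and weak-$^*$ sequential compactness of the unit ball of $Y^*$.

In finite dimensions, one can deduce the existence of multipliers from
Theorem~\ref{Thm:AKKT}, because all local minimizers are AKKT points. By
\cite[Theorem~5.3]{KSW}, the same is true in reflexive spaces under weak lower
semicontinuity assumptions. In every other space this route is closed, whereas
Theorem~\ref{Thm:KKT} still applies.

\begin{prp}
If $X$ is not reflexive, there are continuous linear maps $f:X\to\R$ and
$g:X\to\ell^2\times\ell^2$ such that $0$ minimizes $f$ subject to $g(x)\le0$ but
is not an AKKT point.
\end{prp}

\begin{proof}
The dual $X^*$ contains a separable closed subspace $M$ which is not weak-$^*$
closed. Indeed, it contains a separable nonreflexive closed subspace $M_0$. If
$M_0$ is weak-$^*$ closed, it is the dual of a nonreflexive quotient of $X$, and
we take the kernel of a bounded functional on $M_0$ which is not weak-$^*$
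continuous.

Let $(a_n)$ be dense in the unit ball of $M$, and put
$Ax:=(2^{-n}\dual{a_n,x})_n$ and $g(x):=(Ax,-Ax)$. Let $f\notin M$ belong to the
weak-$^*$ closure of $M$. Then $f$ vanishes on the feasible set. But
$g'(x)^*\lambda\in M$ for all $x$ and $\lambda$, and $\dist(f,M)>0$.
\end{proof}

\section{Convergence of the Augmented Lagrangian Method}\label{Sec:ALM}

In this section, \ref{A:Order} holds. We recall the method of \cite{KSW},
including the accuracy requirement on its subproblems.

\begin{alg}\label{Alg:ALM}
Fix $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$ and $0\le w^{\max}\in Z$. For
$k=0,1,\dots$:
\begin{itemize}[font=\normalfont]
\item[(S.1)] Select $w^k\in Z$ with $0\le w^k\le w^{\max}$, and find an
   approximate stationary point $x^{k+1}$ of
   $f+\frac{\rho_k}2\|(g+w^k/\rho_k)_+\|_Z^2$. The norms of the derivatives at
   these points have to tend to zero as $k\to\infty$.
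\item[(S.2)] Put $\lambda^{k+1}:=(w^k+\rho_kg(x^{k+1}))_+$ and
   $V_k:=\|\min\{-g(x^{k+1}),w^k/\rho_k\}\|_Z$.
\item[(S.3)] Keep $\rho_{k+1}:=\rho_k$ if $k=0$ or $V_k\le\tau V_{k-1}$.
   Otherwise, put $\rho_{k+1}:=\gamma\rho_k$.
\end{itemize}
\end{alg}

\noindent
Thus $f'(x^{k+1})+g'(x^{k+1})^*\lambda^{k+1}\to0$, and we have $\rho_k\to\infty$
or $V_k\to0$. Definition~\ref{Dfn:CPLD} only says that $\lambda^{k+1}$ could be
exchanged for a multiplier of moderate size. The stability theorem shows that no
exchange is needed.

\begin{thm}\label{Thm:Estimate}
Let \ref{A:Order} hold and let $\bar x$ be feasible.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If CPLD holds at $\bar x$, there are $c,\delta>0$ such that
   \begin{equation}\label{Eq:Estimate}
      \|\lambda\|_{Y^*}\le c\,\bigl(\|g'(x)^*\lambda\|_{X^*}+\|w\|_Z\bigr),
      \qquad\lambda:=\bigl(w+\rho(g(x)-b)\bigr)_+,
   \end{equation}
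   for all $x\in B_\delta(\bar x)$, all $\delta$-consistent $b$, all $\rho>0$
   and all $0\le w\in Z$.
\item Let $X$ be reflexive and $g:X\to Z$ weakly sequentially continuous. If the
   conclusion of \textnormal{(a)} holds for $w=0$, then CPLD holds at $\bar x$.
\end{enumerate}
\end{thm}

\begin{proof}
(a): Let $\kappa$ and $\delta_0$ be the constants from
Theorem~\ref{Thm:Main}\,(b), with $\delta_0$ so small that $g$ is Lipschitz on
$B_{\delta_0}(\bar x)$. Put $h:=g(x)-b$. For $e\in K$ with $\|e\|_Y\le1$ and
$t>0$, define
\[
   b_t:=b+(h-te)_+ .
\]
The positive part is continuous on $Y$ and vanishes at $g(\bar x)$. We can
therefore fix $\delta<\delta_0$ such that $\|b_t\|\le\delta_0$ for all $x,b,e$ as
above and all $t\le\delta$. Since $F(b_t)\supset F(b)$, the perturbation $b_t$ is
$\delta_0$-consistent. Furthermore, $g(x)-b_t=\min\{h,te\}\le te$, whence
$\dist(g(x)-b_t,C)\le t$. By \eqref{Eq:Stability}, there is an $x_t\in F(b_t)$
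with $\|x_t-x\|\le2\kappa t$.

Let $u_t:=(g(x_t)-g(x))/t$. Then $u_t\le-\min\{h/t,e\}$, and $\|u_t\|_Z\le c_1$
for small $t$, where $c_1$ depends only on $\kappa$, the Lipschitz constant and
the embedding. Outside $\Omega_+:=\{h>0\}$, we have $0\le\lambda\le w$. As
$t\downarrow0$, we therefore get
\[
   -2\kappa\|g'(x)^*\lambda\|-o(1)\le\dual{\lambda,u_t}
   \le-\int_{\Omega_+}\lambda\min\{h/t,e\}+c_1\|w\|_Z .
\]
On $\Omega_+$, the functions $\min\{h/t,e\}$ increase to $e$. By monotone
convergence,
\[
   \dual{\lambda,e}\le\int_{\Omega_+}\lambda e+\|w\|_Z\|e\|_Z
   \le2\kappa\|g'(x)^*\lambda\|+(c_1+\|e\|_Z)\|w\|_Z .
\]
Finally, $|\dual{\lambda,y}|\le\dual{\lambda,|y|}$ for all $y\in Y$, and
$\||y|\|_Y\le c_2\|y\|_Y$ because $y\mapsto|y|$ is positively homogeneous and
continuous at $0$. This proves \eqref{Eq:Estimate}.
\medskip

\noindent
(b): For nearby $(x,y)$, we have $\|x-\bar x\|\le\delta/2$, and $b:=g(x)-y$ is
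$\delta$-consistent. Let $\lambda\in N(y)$, $v:=g'(x)^*\lambda$ and
$\varepsilon\in(0,\delta/2)$. Since $\dual{\lambda,g(z)-g(x)}\le0$ on $F(b)$,
there is an $s\in(0,\varepsilon)$ with $\dual{v,z-x}\le\varepsilon s$ for all
$z\in F(b)\cap B_s(x)$. For $j\in\N$, let $z_j$ minimize the weakly lower
semicontinuous function
\[
   -\dual{v,z-x}+2\varepsilon\|z-x\|+\frac j2\,\|(g(z)-b)_+\|_Z^2
\]
on $B_s(x)$. The minimal value is at most $0$. Hence a subsequence converges
weakly to some $z\in F(b)\cap B_s(x)$, and along it
$2\varepsilon\limsup\|z_j-x\|\le\dual{v,z-x}\le\varepsilon s$. So some $z_j$ is
interior to the ball. Call it $x_\varepsilon$, and put
$\mu_\varepsilon:=j(g(x_\varepsilon)-b)_+$. Minimality and the hypothesis give
\[
   \|g'(x_\varepsilon)^*\mu_\varepsilon-v\|\le2\varepsilon,\qquad
   \|\mu_\varepsilon\|_{Y^*}\le c\,(\|v\|+2\varepsilon),\qquad
   \dual{\mu_\varepsilon,g(x_\varepsilon)-b}\ge0 .
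\]
As $\varepsilon\downarrow0$, we have $x_\varepsilon\to x$. A weak-$^*$ cluster
point $\mu\in K^+$ of $(\mu_\varepsilon)$ thus satisfies $g'(x)^*\mu=v$,
$\|\mu\|\le c\|v\|$ and $\dual{\mu,y}\ge0$. The last inequality means that
$\mu\in N(y)$.
\end{proof}

\begin{thm}\label{Thm:Convergence}
Let \ref{A:Order} hold, and let $\bar x$ be a feasible point satisfying CPLD.
Then $\bar x$ has a neighborhood $U$, independent of $f$, with the following
property. If a subsequence $(x^{k+1})_{k\in\mathcal K}$ generated by
Algorithm~\ref{Alg:ALM} converges to a point $\hat x\in U$, then
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $(\lambda^{k+1})_{k\in\mathcal K}$ is bounded in $Y^*$,
\item $\hat x$ is feasible,
\item $\hat x$ is a KKT point, and every weak-$^*$ cluster point of
   $(\lambda^{k+1})_{k\in\mathcal K}$ is a multiplier for it.
\end{enumerate}
In particular, every feasible limit point which satisfies CPLD is a KKT point.
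\end{thm}

\begin{proof}
Let $U$ be the interior of the ball from Theorem~\ref{Thm:Estimate}\,(a). Since
$g'(x^{k+1})^*\lambda^{k+1}\to_{\mathcal K}-f'(\hat x)$, statement (a) follows
from \eqref{Eq:Estimate} with $b=0$.

If $V_k\to0$, then (b) follows from $\|g(x^{k+1})_+\|_Z\le V_k$. If
$\rho_k\to\infty$, then $\lambda^{k+1}/\rho_k$ converges along $\mathcal K$ to
$g(\hat x)_+$ in $Z$, and to $0$ in $Y^*$ by (a). Again $\hat x$ is feasible.

At points where $\lambda^{k+1}$ and $g(x^{k+1})_-$ are both positive, we have
$\lambda^{k+1}\le w^k$ and $g(x^{k+1})_-<w^k/\rho_k$. Therefore
\[
   0\le\dual{\lambda^{k+1},g(x^{k+1})_-}
   \le\|w^{\max}\|_Z\min\bigl\{V_k,\|w^{\max}\|_Z/\rho_k\bigr\}\to0 .
\]
Moreover, $g(x^{k+1})_-\to_{\mathcal K}-g(\hat x)$ in $Y$. By (a), weak-$^*$
cluster points $\lambda\in K^+$ exist, and each of them satisfies
$\dual{\lambda,g(\hat x)}=0$ and $f'(\hat x)+g'(\hat x)^*\lambda=0$.
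\end{proof}

\noindent
Even for $b=0$, the proof of \eqref{Eq:Estimate} uses \eqref{Eq:Stability} for
nonzero right-hand sides. The unperturbed error bound, which suffices for
finitely many smooth constraints \cite{AHPS}, would not do.

\begin{exm}\label{Ex:ErrorBound}
Let $X=\R^2$, $\Omega=[0,1]\cup[2,3]$ with Lebesgue measure, $Y=C(\Omega)$, and
\[
   f(x):=-21x_1-20x_2,\qquad
   g(x)(t):=\begin{cases}x_1-t^{1/4},&t\in[0,1],\\ x_1x_2^2,&t\in[2,3].\end{cases}
\]
Then $F(0)=\{x_1\le0\}$, and $\dist(x,F(0))\le\dist(g(x),C)$ for all $x$. For
$0<x_1<1$,
\[
   P(x):=\|g(x)_+\|_Z^2=\frac{x_1^6}{15}+x_1^2x_2^4 .
\]
At $x=(2s,s)$, we find
\[
   \nabla P=\frac{4s^5}5\begin{pmatrix}21\\20\end{pmatrix},\qquad
   \nabla^2P=s^4\begin{pmatrix}34&16\\16&48\end{pmatrix}.
\]
Take $w^k=0$, $\rho_0=100$ and $s_k:=(5/(2\rho_k))^{1/5}$. Then
$x^{k+1}:=(2s_k,s_k)$ is a strict local minimizer of the $k$-th subproblem. The
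penalty parameter cannot become constant, since $V_k$ would then be a positive
constant. Hence $x^k\to0$. This feasible limit is not a KKT point, because the
second component of $g'(0)^*\lambda$ vanishes for every $\lambda$.
\end{exm}

\section{Applications}\label{Sec:Applic}

We verify CPLD for three classes of constraints. In each of them, arbitrarily
small perturbations can make the system unsolvable, which rules out the
Zowe-Kurcyusz condition.

\subsection{Nonlinear Pointwise Constraints}

Let $\Omega$ be a finite measure space, $X=L^\infty(\Omega;\R^n)$ and
$Y=L^\infty(\Omega;\R^m)$, with maximum norms on $\R^n$ and $\R^m$. For
$G\in C^1(\R^n;\R^m)$ and $\psi\in Y$, consider $g(u):=G(u(\cdot))-\psi\le0$.

\begin{prp}\label{Prp:Pointwise}
Let $\bar u$ be feasible. Suppose that, for each $(\xi,\zeta)$ in the essential
range of $(\bar u,\psi)$, the finite system $G(\cdot)\le\zeta$ satisfies the CPLD
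condition of Qi and Wei at $\xi$. Then CPLD holds at $\bar u$.
\end{prp}

\begin{proof}
By Corollary~\ref{Cor:Finite}, each finite system satisfies
Theorem~\ref{Thm:Main}\,(b). The essential range is compact, so it is covered by
finitely many balls with centers $(\xi_i,\zeta_i)$ in this range and radii
$\delta_i/2$, where $\kappa_i$ and $\delta_i$ are the associated constants. Put
$\kappa:=\max\kappa_i$ and $\delta:=\min\delta_i/2$.

Let $u\in B_\delta(\bar u)$ and let $b$ be $\delta$-consistent. For almost every
$t$, there is an $i$ such that $u(t)\in B_{\delta_i}(\xi_i)$ and
$b(t)+\psi(t)-\zeta_i$ is $\delta_i$-consistent for the $i$-th system. Hence
\[
   \dist\bigl(u(t),\{G\le\psi(t)+b(t)\}\bigr)\le\kappa\,\|(g(u)-b)_+\|_Y
   =\kappa\dist(g(u)-b,C).
\]
A measurable selection of nearest points \cite[Chapter~14]{RW} gives
\eqref{Eq:Stability}, and Theorem~\ref{Thm:Main} applies.
\end{proof}

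\noindent
An example is the nonconvex constraint $\psi_1\le\sum_iu_i^2\le\psi_2$, where
$\psi_1$ is bounded away from zero and the two bounds may touch.

\subsection{Optimal Control with Control and State Constraints}

Let $\Omega$ be a bounded Lipschitz domain in dimension two or three. Let
$S:L^2(\Omega)\to C(\bar\Omega)$ be the solution operator of
$-\Delta y+\theta(y)=u$ with zero boundary values, where $\theta\in C^1(\R)$ is
increasing; this operator is of class $C^1$, cf.\ \cite{Troeltzsch}. We add
control bounds $u_a\le u_b$ in $L^2(\Omega)$ to the state constraint from
\cite[Section~7.3]{KSW} and augment all constraints:
\[
   g(u):=(u_a-u,\ u-u_b,\ y_c-S(u))\le0\quad\text{in}\quad
   Y:=L^2(\Omega)\times L^2(\Omega)\times C(\bar\Omega).
\]
The Zowe-Kurcyusz condition never holds, since an $L^2$-small perturbation can
make the control bounds cross.

The first two components satisfy \eqref{Eq:CPLD} with $\kappa=1$: subtract
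$\min\{\lambda_a,\lambda_b\}$ from both multipliers (cf.\ the treatment of box
constraints in \cite{BKMW}). Condition \eqref{Eq:Relative} follows from the usual
linearized Slater condition, which asks for a control $u_a\le\hat u\le u_b$ with
$S(\bar u)+S'(\bar u)(\hat u-\bar u)>y_c$ on $\bar\Omega$. By
Theorems~\ref{Thm:Sum} and~\ref{Thm:Convergence}, every feasible limit point
$\bar u$ with this property is a KKT point. The corresponding multiplier iterates
are bounded in $L^2(\Omega)\times L^2(\Omega)\times C(\bar\Omega)^*$. With
controls in $L^\infty$, the bounds can be replaced by any system from
Proposition~\ref{Prp:Pointwise}, provided that $\hat u$ satisfies its
linearization.

\subsection{Marginal Constraints}

Let $\Omega_1,\Omega_2$ be probability spaces, $X=L^1(\Omega_1\times\Omega_2)$,
and let $P_i:X\to L^1(\Omega_i)$ be the marginal operators. Transport plans
between two densities $p_1,p_2$ are described by
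\[
   g(\pi):=(-\pi,\ P_1\pi-p_1,\ P_2\pi-p_2)\in
   C:=\{y\le0\}\times\{0\}\times\{0\}.
\]
A normal vector is a triple $(s,\phi_1,\phi_2)$ of bounded functions, where
$s\ge0$ vanishes off the active set. Its image under $g'(\pi)^*$ is
$v=\phi_1\oplus\phi_2-s$. After moving a constant from $\phi_2$ to $\phi_1$, we
have $\operatorname{ess\,inf}\phi_2=0$. Define
\[
   \tilde\phi_1:=\operatorname*{ess\,sup}_{t_2}(v-\phi_2),\qquad
   \tilde\phi_2:=\operatorname*{ess\,sup}_{t_1}(v-\tilde\phi_1),\qquad
   \tilde s:=\tilde\phi_1\oplus\tilde\phi_2-v .
\]
Then $\tilde\phi_i\le\phi_i$ and $0\le\tilde s\le s$, so the new triple is again
normal and has the same image. The norms of $\tilde\phi_1$, $\tilde\phi_2$ and
$\tilde s$ are at most $\|v\|_\infty$, $2\|v\|_\infty$ and $4\|v\|_\infty$. Thus
CPLD holds at every plan, and the exchange in \eqref{Eq:CPLD} is the classical
double $c$-transform \cite{Villani}. By Theorems~\ref{Thm:Sum}
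and~\ref{Thm:KKT}, local minimizers of any $C^1$ cost on $X$ have bounded
Kantorovich potentials, also in the presence of nonlinear side constraints
satisfying \eqref{Eq:Relative}.

\section{Final Remarks}\label{Sec:Final}

CPLD is related to consistent perturbations in the same way as the Zowe-Kurcyusz
condition is related to arbitrary ones: each is necessary and sufficient for
Lipschitz stability. This description needs no finite index set, reflexivity or
compactness, and it is what controls the multipliers of the augmented Lagrangian
method in $Y^*$.

Two limitations should be kept in mind. First, affine constraints need not
satisfy CPLD in infinite dimensions. No constraint qualification can cover all of
them, since linear programs in Banach spaces may lack multipliers. Second,
Theorem~\ref{Thm:Convergence} concerns strong limit points, as do the KKT results
of \cite{KSW}, and does not assert that such points exist.

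\end{document}
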